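# Learning Causal Effects over Unknown Graphs: A Dimension-Free Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a causal directed acyclic graph (DAG) on $p$ variables takes about $\log_2p$ experiments in the worst case, or order $\log\log p$ if the design is randomized. We ask whether the number of experiments must also grow with $p$ when causal effects are needed only to a fixed accuracy $\epsilon$. For well-conditioned Gaussian DAG models, it need not. We give a polynomial-time sequential algorithm that estimates every direct and total effect from observational data and $O(\log(1/\epsilon))$ experiments, each with $\widetilde O(p/\epsilon^2)$ samples. It assumes neither faithfulness nor sparsity. The algorithm shrinks the regression neighborhood of every variable until all candidate backdoor adjustments nearly agree. We prove that the order $\log(1/\epsilon)$ is optimal. We also prove that no fixed number of adaptive batches gives a dimension-free bound at all accuracies. Finally, we obtain a dimension-free bound, at the population level, for discrete causal networks with bounded interactions.

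## 1. Introduction

### 1.1. Experimental design for causal discovery

Observational data generally leave the direction of causal relations undetermined. An experiment removes some of this ambiguity by randomizing a chosen set of variables and recording the whole system. Each choice of targets needs its own setup, so the number of experiments is a basic measure of cost.

This number is well understood for exact graph recovery under faithfulness, given an oracle for conditional independence. Eberhardt, Glymour and Scheines [2] showed that about $\log_2p$ experiments are necessary and sufficient in the worst case. Hauser and Bühlmann [3] replaced $p$ by the size of the largest clique left unoriented by observation. Hu, Li and Vetta [4] showed that randomized designs need $\Theta(\log\log p)$ experiments in the worst case, and a constant number on average over random graphs. Other assumptions can avoid these bounds, for example equal error variances [14] or interventions that perturb errors without removing edges [15].

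### 1.2. Estimation from finite samples

With finite samples, arbitrarily weak edges cannot be detected, and near-violations of faithfulness are common [17]. It is then natural to ask for accurate effects without assuming faithfulness. Hyttinen, Eberhardt and Hoyer [6, 7] identify linear models from designs that separate every pair of variables, which takes order $\log p$ experiments. Hütter and Rigollet [5] give estimation rates for such designs. Lee, Jin and Aragam [8] obtain finite-sample guarantees for latent linear models, again with logarithmically many environments. Acharya et al. [1] learn discrete models on a known sparse graph from $O(\log p)$ fixed-value interventions, and list efficient learning of structural equation models as an open problem. More recently, Mazaheri, Zhang and Uhler [12] tolerate path cancellation using $O(p^2)$ interventions, and Xu and Zhang [19] estimate edge weights for fixed $p$ by intervening on each variable.

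All of these worst-case counts grow with $p$. The lower bounds of [2, 4] do not show that they must, because those bounds require every edge to be oriented, however weak. To our knowledge, the finite-accuracy form of the question in [2] has remained open:

> Can a number of experiments that does not depend on $p$ determine every causal effect to accuracy $\epsilon$?

Our setting, an unknown Gaussian DAG with observational and experimental data, follows Zhao and Zhou [20]. Their causal bandit algorithm takes subsets of a variable's regression neighborhood as candidate backdoor adjustment sets, much as IDA [10] lists possible parent sets. It accepts a candidate whose observational estimate agrees numerically with experiments. An accepted set need not be graphically correct, so faithfulness plays no role. That algorithm aims at low regret for one reward variable and intervenes on each other variable separately. Our adjustments likewise need not be graphically correct, but we aim to reduce the number of experiments.

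### 1.3. Contributions of this work

Consider a laboratory that can randomize many components of a system at once and wants the effect of every component on every other. Random target sets do not give a dimension-free guarantee. If the graph consists of $p/2$ disjoint edges, $T$ uniformly random experiments leave a fraction $2^{-T}$ of them unoriented on average. Targets chosen from the observational dependence graph can also fail, since cancellation may hide a strong edge. Our algorithm, backdoor adjustment with cuts (BA-Cut), repeatedly cuts the dependence that is currently visible. We show that this forces the hidden dependence to decay at every node.

Let $\kappa$ bound the conditioning of the interventional covariance matrices. Let $T^*(\epsilon,\kappa)$ be the least number of experiments that achieves accuracy $\epsilon$ with probability $2/3$, for every $p$ and every such model. For $\kappa\ge2$ and $\epsilon\le1/8$, we prove
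$$
\log_2\frac{\kappa}{8\epsilon}\;\le\;T^*(\epsilon,\kappa)\;\le\;\Big\lceil40\kappa\log\frac{7\kappa}{\epsilon}\Big\rceil. \tag{1}
$$
For fixed $\kappa$, the answer is therefore $\Theta(\log(1/\epsilon))$. We also show that any dimension-free design needs $\Omega(\log\log(1/\epsilon))$ adaptive batches, even when the observational distribution is known exactly.

Section 2 defines the problem and Section 3 develops the algorithm. Section 4 states the upper and lower bounds. Section 5 treats discrete networks, and Section 6 discusses limitations. Complete proofs are in the supplementary material that follows the references.

## 2. Problem formulation

Let $V=\{1,\dots,p\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a coordinate vector, and $P_U$ for the coordinate projection onto $U\subseteq V$. The variables satisfy
$$
X_j=\sum_kB_{jk}X_k+\omega_jZ_j,\qquad Z\sim\mathcal N(0,I),
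$$
where the support of $B$ is a DAG and $\omega_j>0$. The graph, $B$ and $\omega$ are all unknown. The entry $B_{jk}$ is the direct effect of $X_k$ on $X_j$. The corresponding total effect is $\Gamma_{jk}$, where $\Gamma=(I-B)^{-1}$.

We identify a model with the matrix $A=\operatorname{diag}(\omega)^{-1}(I-B)$. It has positive diagonal and is lower triangular in some ordering of $V$. The observational precision matrix is $\Theta=A^\top A$, and $\Sigma=\Theta^{-1}$.

An *experiment* is specified by the set $U$ of variables left alone. The remaining variables receive values from a distribution chosen by the learner, independently of $Z$. Given those values, $X_U$ has density proportional to $\exp(-x^\top\Theta^Ux/2)$, where
$$
\Theta^U=A^\top P_UA.
$$
In particular, its conditional covariance is $(A_{UU}^\top A_{UU})^{-1}$. As in [2–4], an experiment may have any number of targets and may be sampled repeatedly. Passive observation is not counted.

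**Assumption 1 (Stability).** For a known $\kappa\ge1$ and every nonempty $U\subseteq V$,
$$
\kappa^{-1}I\preceq A_{UU}^\top A_{UU}\preceq I.
$$

The upper constant only fixes a common unit of measurement. The assumption says that no intervention makes the remaining system explode or degenerate. It allows complete graphs, arbitrary depth and exact cancellation.

**Remark 1.** The condition $\|B\|\le1-\eta$ used in [5] implies Assumption 1 after rescaling, with $\kappa=4\omega_{\max}^2/(\eta\,\omega_{\min})^2$. If $B$ is entrywise nonnegative, it suffices that $I\preceq\Sigma\preceq\kappa I$. Indeed, then $\|A_{UU}\|\le\|A\|\le1$. Moreover, $A_{UU}^{-1}=\sum_{l\ge0}B_{UU}^l\operatorname{diag}(\omega_U)$ lies entrywise between $0$ and $(A^{-1})_{UU}$, so its norm is at most $\sqrt\kappa$.

We measure error by
$$
\operatorname{err}=\max_{j\in V}\ \max\big\{\|(\widehat B-B)^\top e_j\|,\ \|(\widehat\Gamma-\Gamma)e_j\|\big\}.
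$$
For each variable, this controls the whole vector of direct effects on it and the whole vector of its total effects on the others.

## 3. The BA-Cut algorithm

### 3.1. The main idea

The experiments performed so far partition $V$ into *cells*. Two variables share a cell if no experiment has targeted exactly one of them. Fix $j$ in a cell $C$, and imagine randomizing everything outside $C$. The randomized variables are then non-descendants of $j$ and can safely be adjusted for. The only remaining question is which members of $C$ to adjust for.

If the regression of $X_j$ on all other variables puts little weight on $C$, then every choice leaves nearly the same residual. One of these choices is the true parent set within $C$, so every choice is nearly correct. We design experiments to reach this situation at all nodes simultaneously.

One round may not be enough. For example, let
$$
X_1=Z_1,\qquad X_2=X_1+Z_2,\qquad X_3=X_1+X_2+Z_3.
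$$
Here $\Theta_{12}=0$, so separating node 3 from $\{1,2\}$ cuts every visible dependence. This does not orient the edge between 1 and 2, but it exposes that edge, since $\Theta^{\{1,2\}}_{12}=-1$. In general, new dependence can appear at $j$ only when children of $j$ leave its cell. Their total weight is bounded independently of $p$.

### 3.2. Identification of approximate adjustments

There may be exponentially more cells than experiments, so we cannot afford an experiment for each cell. Observational data make this unnecessary. Put $K^U=\Sigma\Theta^U=A^{-1}P_UA$. Then
$$
K^{C\cap U}=K^CK^U,\qquad K^{C\setminus U}=K^C(I-K^U). \tag{2}
$$
Hence $\Theta^C=\Sigma^{-1}K^C$ can be computed for every cell. Splitting a precision matrix by mechanisms is standard, as in [16], and products of projections from different environments also appear in [8].

For $j\in C$, define the *visible dependence* and the *hidden weight*
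$$
g_j(C)=(\Theta^C_{kj})_{k\in C\setminus\{j\}},\qquad h_j(C)=\sum_{i\in C\setminus\{j\}}A_{ij}^2.
$$
The first can be estimated, and its support is the regression neighborhood of $j$ within the cell. The second is the weight of the children of $j$ that remain in the cell.

**Lemma 1.** Under Assumption 1, for every $j\in C\subseteq V$,
$$
h_j(C)\le\kappa\|g_j(C)\|^2, \tag{3}
$$
$$
\|K^Ce_j-\Gamma e_j\|\le\sqrt{\kappa h_j(C)},\qquad
\Big\|\frac{\Theta^Ce_j}{\Theta^C_{jj}}-(I-B)^\top e_j\Big\|\le\frac{3\kappa}{2}\sqrt{h_j(C)}. \tag{4}
$$

To interpret (4), let $Y_j=X^\top\Theta^Ce_j/\Theta^C_{jj}$. This is the residual of $X_j$ under the largest candidate adjustment set in the imagined experiment. Under the observational distribution,
$$
K^Ce_j=\operatorname{Cov}(X,Y_j)/\operatorname{Var}(Y_j),
$$
which is the backdoor formula in residual form.

### 3.3. Algorithm description

Each round chooses a cut that removes about half of the squared visible dependence at every node. Local search finds such a cut, by a classical argument of Lovász [9].

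**Algorithm 1 (BA-Cut).** The parameters are $\kappa,T,\zeta,n$. Throughout, $\widehat\Theta^C$ denotes the symmetric part of $\widehat\Sigma^{-1}\widehat K^C$, and sample covariances are uncentered.

1. Compute the sample covariance $\widehat\Sigma$ of $n$ observational samples. Start with the single cell $V$ and $\widehat K^V=I$.
2. For $t=1,\dots,T$:
   - Give distinct $j,k$ in a common cell $C$ the weight $w_{jk}=(\widehat\Theta^C_{jk})^2$. Give all other pairs weight zero.
   - Start from any cut $(U,V\setminus U)$. While some node $j$ has weight greater than $\frac12\sum_kw_{jk}+\zeta^2$ to its own side, move it to the other side.
   - Draw $n$ samples from experiment $U$, assigning independent $\mathcal N(0,\kappa)$ values to the targets. Let $\widehat S_t$ be their sample covariance, and set $\widehat L_t=\widehat\Sigma(\widehat S_t^{-1}-\kappa^{-1}P_{V\setminus U})$.
   - Replace each cell $C$ by $C\cap U$ and $C\setminus U$, with estimates $\widehat K^C\widehat L_t$ and $\widehat K^C(I-\widehat L_t)$, respectively. Discard empty cells.
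3. For each $j$, with final cell $C$, return $\widehat\Gamma e_j=\widehat K^Ce_j$, $\widehat B_{jj}=0$, and $\widehat B_{jk}=-\widehat\Theta^C_{jk}/\widehat\Theta^C_{jj}$ for $k\ne j$.

## 4. Analysis of the number of experiments

### 4.1. Main results

**Theorem 1.** There is an absolute constant $c$ with the following property. Let $\epsilon,\delta\in(0,1/2]$, and choose
$$
T=\Big\lceil40\kappa\log\frac{7\kappa}{\epsilon}\Big\rceil,\qquad
\zeta=\frac{\epsilon}{140\kappa^{3/2}},\qquad
n\ge\frac{c\,\kappa^3T^2}{\epsilon^2}\Big(p+\log\frac T\delta\Big).
$$
Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 runs in time polynomial in $p,n,T,1/\zeta$ and achieves $\operatorname{err}\le\epsilon$.

Our lower bounds allow a stronger learner and ask less of it. An *ideal procedure* is given $\Theta$ and receives $\Theta^U$ exactly from each experiment, so it can simulate any sampling procedure. It *succeeds* if it estimates every entry of $B$ within $\epsilon$. The next two theorems also hold with $\Gamma$ in place of $B$.

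**Theorem 2.** Let $\kappa\ge2$, $0<\epsilon\le1/8$ and $T<\log_2(\kappa/(8\epsilon))$. For all sufficiently large $p$, every randomized sequential ideal procedure with at most $T$ experiments succeeds with probability at most $1/e$ on some model satisfying Assumption 1.

Theorems 1 and 2 give (1). Next we consider procedures that work in *batches*, where the experiments in a batch may depend only on the results of earlier batches.

**Theorem 3.** There is an absolute constant $\rho_0\in(0,1)$ with the following property. Let $\kappa\ge2$, let $d,b\ge1$ be integers, and suppose $0<2\epsilon<\rho_0^{8^d}$. Consider ideal procedures with $d$ batches of at most $b$ experiments each.

1. For all sufficiently large $p$, every randomized procedure succeeds with probability at most $1/e$ on some model satisfying Assumption 1.
2. A deterministic procedure that succeeds on all such models must have $b>2^{-d-1}\log_2p-3$.

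### 4.2. Implications

For fixed $\kappa$ and $\epsilon$, Theorem 1 replaces the $\log p$ experiments of a separating design by a constant. The sample size stays within logarithmic factors of $p/\epsilon^2$, the usual cost of one dense regression with bounded input variance.

The same experiments serve every choice of outcome. Under $do(X_j=x)$, the system has the law of $X+(x-X_j)\Gamma e_j$, where $X$ is observational. Substituting $\widehat\Gamma$ turns fresh observational samples into samples from any single-variable intervention, within 2-Wasserstein distance $\epsilon\sqrt{x^2+\kappa}$.

If every nonzero direct effect has magnitude at least $\beta\le1$, take $\epsilon=\beta/3$ and threshold $\widehat B$ at $\beta/2$. This recovers the DAG exactly from $O(\kappa\log(2\kappa/\beta))$ experiments, without faithfulness.

Theorem 3 shows that sequential design is essential. With $d=1$, a deterministic design computed from the exact observational distribution still needs order $\log p$ experiments at a small constant accuracy, even for $\kappa=2$.

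### 4.3. Proof outline

Ignore sampling error, and let $g_t,h_t$ be the quantities of Section 3.2 for one node after round $t$. The cut reduces the visible dependence, and any increase is paid for by a loss of hidden weight:
$$
\|g_{t+1}\|\le\|g_t\|/\sqrt2+\sqrt{h_t-h_{t+1}}.
$$
Together with (3), this makes $\|g_t\|^2+4h_t$ contract by a factor $1-1/(20\kappa)$. The argument is deterministic and applies to all nodes at once, so it needs no union bound over $V$. Sampling errors accumulate only linearly in $T$, because the factors in (2) are orthogonal projections in a common basis.

For Theorem 2, an adversary keeps the earliest variables of an equicorrelated system in one cell. For Theorem 3, we construct a covariance matrix in which conditioning can place a smaller hard problem inside any large cell. The learner spends a whole batch locating that problem. Taking independent copies extends both arguments to randomized procedures.

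## 5. Discrete causal networks

The same principle applies without linearity. Let each $X_j$ take finitely many values, and let $f_j(x)>0$ be the probability of $x_j$ given $x_{\mathrm{pa}(j)}$ in an unknown causal DAG without confounding. Experiment $U$ assigns independent uniform values to its targets and has law $\pi_U\propto\prod_{i\in U}f_i$.

For a function $F$ of $x$ and $j\ne k$, define
$$
\|F\|_{jk}=\max\big|F(x_j,x_k,z)-F(x_j',x_k,z)-F(x_j,x_k',z)+F(x_j',x_k',z)\big|,
$$
where $z$ collects the other coordinates and the maximum is over all arguments.

**Assumption 2.** For a known $M>0$ and every $j$, we have $\sum_{k\ne j}\sum_i\|\log f_i\|_{jk}\le M$.

This holds with $M$ independent of $p$ when in-degrees and out-degrees are bounded and conditional probabilities are bounded away from zero. It also allows dense graphs. For example, take $x_i\in\{\pm1\}$ and $f_i\propto\exp(x_i\sum_kB_{ik}x_k)$. If all rows and columns of $B$ have $\ell_1$ norm at most $\ell$, then $M=4\ell^2+8\ell$ works.

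**Theorem 4.** Suppose Assumption 2 holds and each experiment reveals its law exactly. A sequential procedure with at most $\lceil2M/\epsilon\rceil^2$ experiments returns functions $\widehat f_j$ such that $|\log\widehat f_j(x)-\log f_j(x)|\le\epsilon$ for every $j$ and $x$.

Unlike Theorem 1, this result makes no claim about sample size or computation.

## 6. Discussion

For stable Gaussian DAG models, the number of experiments needed to learn all causal effects is bounded in terms of accuracy and conditioning alone. The improvement over separating designs is asymptotic. We have not optimized constants, and for moderate $p$ the budget in Theorem 1 exceeds $\log_2p$.

Acyclicity enters through (3) and cannot be dropped. Replace one $2\times2$ principal block of $A=I$ by a rotation through $\pi/4$. The resulting cyclic model has the same $\Theta^U$ as the identity unless $U$ separates that pair. A deterministic procedure must therefore separate all pairs, as in [6].

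Several questions remain. The dependence on $\kappa$ in (1) lies between logarithmic and nearly linear. For fixed $\kappa$, the number of batches needed lies between order $\log\log(1/\epsilon)$ and order $\log(1/\epsilon)$. We also do not know whether conditioning of the observational covariance alone suffices when effects have mixed signs.

# Supplementary Material

## S1. Some general bounds

### S1.1. Proof of Lemma 1

Write $a=A_{jj}$, $g=g_j(C)$, $h=h_j(C)$ and $G=A_{CC}^\top A_{CC}$. The matrix $G$ is the principal submatrix of $\Theta^C$ on $C$, and $G_{jj}=a^2+h$. Assumption 1 with $U=\{j\}$ gives $a^2\ge1/\kappa$.

If $C=\{j\}$, then (3) is trivial. Otherwise, $A_{CC}$ is triangular up to a permutation, so $(A_{CC}^{-1})_{jj}=1/a$ and hence $(G^{-1})_{jj}\ge1/a^2$. The Schur complement formula gives
$$
a^2+h-g^\top(G_{-j,-j})^{-1}g=\frac1{(G^{-1})_{jj}}\le a^2.
$$
Since $G_{-j,-j}\succeq\kappa^{-1}I$, this proves (3).

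Next write $P_CAe_j=ae_j+z$, where $\|z\|^2=h$. Since $\Gamma e_j=aA^{-1}e_j$, we have $K^Ce_j-\Gamma e_j=A^{-1}z$. Its norm is at most $\sqrt{\kappa h}$.

Finally, let $r=(I-B)^\top e_j=A^\top e_j/a$, so that $\|r\|\le1/a$. Then $\Theta^Ce_j=a^2r+A^\top z$. Using $a^2+h\ge2a\sqrt h$,
$$
\Big\|\frac{\Theta^Ce_j}{\Theta^C_{jj}}-r\Big\|
=\frac{\|A^\top z-hr\|}{a^2+h}
\le\frac{\sqrt h}{a^2}+\frac{\sqrt h}{2a^2}\le\frac{3\kappa}2\sqrt h.\qquad\square
$$

### S1.2. Accuracy of the cell estimates

**Lemma S1.** In the setting of Theorem 1, with probability at least $1-\delta$, every cell $C$ in every round satisfies
$$
\|\widehat\Theta^C-\Theta^C\|\le\zeta,\qquad\|\widehat K^C-K^C\|\le\sqrt\kappa\,\zeta.
$$

*Proof.* We use the following bound [18, Theorem 6.1]. For an $n\times p$ standard Gaussian matrix with $n\ge p$, all singular values divided by $\sqrt n$ are within $\tau+\sqrt{p/n}$ of $1$, with probability at least $1-2e^{-n\tau^2/2}$.

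Put $\xi=\zeta/(8(T+1))$ and $\tau=\xi/6$. For $c$ large enough,
$$
n\ge72\xi^{-2}\big(p+\log(2(T+1)/\delta)\big).
$$
Apply the bound to each of the $T+1$ samples, conditionally on the earlier ones and after whitening by its true covariance. With probability at least $1-\delta$, all normalized singular values are within $\xi/3$ of $1$. Then each whitened sample covariance and its inverse are within $\xi$ of $I$. We work on this event. In particular, $A\widehat\Sigma A^\top$ and its inverse are within $\xi$ of $I$.

Suppose round $t$ uses experiment $U$. Its precision matrix is $\Lambda=\Theta^U+\kappa^{-1}P_{V\setminus U}\preceq2A^\top A$. Therefore
$$
\pm(\widehat S_t^{-1}-\Lambda)\preceq\xi\Lambda\preceq2\xi A^\top A.
$$
In the product
$$
A\widehat L_tA^{-1}=\big(A\widehat\Sigma A^\top\big)\big(A^{-\top}(\widehat S_t^{-1}-\kappa^{-1}P_{V\setminus U})A^{-1}\big),
$$
the second factor is thus within $2\xi$ of $P_U$. The product is within $\xi(1+2\xi)+2\xi\le4\xi$ of $P_U$.

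It follows that $A\widehat K^CA^{-1}$ is a product of at most $T$ matrices, each within $4\xi$ of a coordinate projection, and these projections multiply to $P_C$. The matrix $A^{-\top}\widehat\Sigma^{-1}\widehat K^CA^{-1}$ has one further factor, $(A\widehat\Sigma A^\top)^{-1}$. Both matrices are therefore within
$$
(1+4\xi)^{T+1}-1\le e^{\zeta/2}-1\le\zeta
$$
of $P_C$. The claims follow from $\|A\|\le1$ and $\|A^{-1}\|\le\sqrt\kappa$, since symmetrization does not increase the distance to a symmetric matrix. $\square$

## S2. Proof of Theorem 1

Work on the event of Lemma S1.

**(a) Running time.** In each round, every node has total weight at most $(1+\zeta)^2\le4$. The total edge weight is thus at most $2p$. Each move raises the cut weight by more than $2\zeta^2$, so there are at most $p/\zeta^2$ moves. There are at most $p$ cells, and each needs a bounded number of matrix operations per round.

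**(b) Contraction.** Fix $j$, and let $C$ and $C'$ be its cells before and after a round. Write $g,h$ and $g',h'$ for the corresponding quantities. Let $\widehat g$ be the estimate of $g$ taken from $\widehat\Theta^C$, and let a subscript $C'$ denote restriction to $C'\setminus\{j\}$.

When local search stops, $\|\widehat g_{C'}\|^2\le\|\widehat g\|^2/2+\zeta^2$. Since $\|\widehat g-g\|\le\zeta$, we obtain $\|g_{C'}\|\le\|g\|/\sqrt2+3\zeta$. Also,
$$
\|g'-g_{C'}\|\le\|(\Theta^C-\Theta^{C'})e_j\|=\|A^\top P_{C\setminus C'}Ae_j\|\le\sqrt{h-h'}.
$$
Cauchy–Schwarz gives $(x+y+z)^2\le\frac32x^2+4y^2+12z^2$. Hence
$$
\|g'\|^2\le\tfrac34\|g\|^2+4(h-h')+108\zeta^2.
$$
Put $\Phi=\|g\|^2+4h$. By (3), $\Phi\le5\kappa\|g\|^2$, so
$$
\Phi'\le\Phi-\tfrac14\|g\|^2+108\zeta^2\le\Big(1-\frac1{20\kappa}\Big)\Phi+108\zeta^2.
$$
Initially $\Phi\le5$, because $\|A\|\le1$. After $T$ rounds,
$$
\Phi\le5e^{-T/(20\kappa)}+2160\kappa\zeta^2
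\le\Big(\frac5{49}+\frac{2160}{19600}\Big)\frac{\epsilon^2}{\kappa^2}\le\frac{\epsilon^2}{4\kappa^2}.
$$
The final cell $C$ of $j$ therefore satisfies $\sqrt{h_j(C)}\le\epsilon/(4\kappa)$.

**(c) Error of the output.** By (4) and Lemma S1,
$$
\|(\widehat\Gamma-\Gamma)e_j\|\le\sqrt\kappa\,\zeta+\epsilon/4\le\epsilon.
$$
For the direct effects, let $v=\Theta^Ce_j$ and $\widehat v=\widehat\Theta^Ce_j$. We have $v_j\ge1/\kappa$ and $\|v\|\le\|P_CAe_j\|=\sqrt{v_j}$. Thus $\|v\|/v_j\le\sqrt\kappa$ and $\widehat v_j\ge1/(2\kappa)$. Consequently,
$$
\Big\|\frac{\widehat v}{\widehat v_j}-\frac v{v_j}\Big\|
\le\frac{\|\widehat v-v\|+|\widehat v_j-v_j|\,\|v\|/v_j}{\widehat v_j}
\le4\kappa^{3/2}\zeta=\frac\epsilon{35}.
$$
Adding the bound in (4) gives $\|(\widehat B-B)^\top e_j\|\le\epsilon/35+3\epsilon/8\le\epsilon$. $\square$

## S3. Proofs of the lower bounds

### S3.1. Reduction to deterministic procedures

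Consider a finite family $\mathcal F$ of models with a common $\Theta$. Call it *$(d,b,\gamma)$-hard* if the following holds for every deterministic ideal procedure with $d$ batches of $b$ experiments. There are two members that give the procedure identical answers, although their matrices $B$ differ by at least $\gamma$ in some entry, and so do their matrices $\Gamma$.

**Lemma S2.** Suppose $\mathcal F$ is $(d,b,\gamma)$-hard on $m$ nodes, $\gamma>2\epsilon$, and its members satisfy Assumption 1. For $p\ge m|\mathcal F|$, every randomized ideal procedure with this schedule succeeds with probability at most $1/e$ on some $p$-node model satisfying Assumption 1.

*Proof.* This is a direct-product argument. For a finite family $\mathcal G$ with a common $\Theta$, let $N_t(\mathcal G)$ be the largest number of members on which one deterministic procedure with $t$ batches succeeds. For $t\ge1$,
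$$
N_t(\mathcal G)=\max_{\text{first batch}}\ \sum_{\text{answers }y}N_{t-1}(\mathcal G_y),
$$
where $\mathcal G_y$ consists of the members that answer $y$. Hardness gives $N_d(\mathcal F)\le|\mathcal F|-1$.

For families of block-diagonal models, we claim that
$$
N_t(\mathcal G_1\oplus\dots\oplus\mathcal G_l)\le\prod_iN_t(\mathcal G_i).
$$
For $t=0$, this holds because a successful output must succeed on each block. For $t\ge1$, a batch restricts to a batch on each block, and its answer is the tuple of block answers. The members consistent with an answer again form a direct sum of families. By induction, the sum over answers is at most $\prod_i\sum_{y_i}N_{t-1}((\mathcal G_i)_{y_i})\le\prod_iN_t(\mathcal G_i)$, which proves the claim.

Now draw $l=|\mathcal F|$ independent uniform members of $\mathcal F$ and pad their direct sum with an identity block. The result satisfies Assumption 1. Any deterministic procedure succeeds on it with probability at most $(1-1/l)^l\le1/e$. Averaging over the seed of a randomized procedure finishes the proof. $\square$

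### S3.2. Proof of Theorem 2

Let $m=2^T+1$, $\tau=(\kappa-1)/m$ and $\Sigma=I+\tau\mathbf 1\mathbf 1^\top$. Each ordering of the $m$ nodes defines a model with covariance $\Sigma$, by regressing each variable on its predecessors. A node with $l$ predecessors has coefficient $\tau/(1+l\tau)$ on each of them. Since $I\preceq\Sigma\preceq\kappa I$, Remark 1 shows that all these models satisfy Assumption 1.

An adversary maintains a set $W$, initially all nodes, and an ordered tail consisting of the other nodes. The remaining candidates order $W$ arbitrarily and then follow the tail. Given experiment $U$, the adversary keeps the larger of $W\cap U$ and $W\setminus U$ as the new $W$. It moves the other part to the front of the tail in any fixed order.

The row of $A$ belonging to a tail node depends only on its set of predecessors. These rows are therefore common to all remaining candidates, and so is $\Theta^W=\Theta-\Theta^{V\setminus W}$. The new $W$ is contained in $U$ or disjoint from it. Hence all remaining candidates give the same answer $\Theta^U$.

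After $T$ experiments, $|W|\ge2$. Choose two candidates that differ by swapping their first two nodes. An entry of $B$, and the same entry of $\Gamma$, is zero in one candidate. In the other it equals
$$
\gamma=\frac\tau{1+\tau}=\frac{\kappa-1}{2^T+\kappa}>\frac{\kappa/2}{\kappa/(4\epsilon)}=2\epsilon.
$$
The family is thus $(T,1,\gamma)$-hard, and Lemma S2 applies. $\square$

### S3.3. Assembling stable models

The next two lemmas ensure that the models built for Theorem 3 satisfy Assumption 1.

**Lemma S3.** Let $\Theta$ be symmetric with $\|\Theta-I\|\le\rho\le1/2$, and partition the nodes into ordered blocks $V_1,\dots,V_q$. Let $S_i$ be the precision matrix of $X_{V_i}$ given the earlier blocks, under $\mathcal N(0,\Theta^{-1})$. Then
$$
\|S_i-I\|\le\rho,\qquad\|S_i-\Theta_{V_iV_i}\|\le2\rho^2.
$$
Given models $A_i$ on $V_i$ with $A_i^\top A_i=S_i$, there is a model $A$ with $A^\top A=\Theta$ such that:

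1. $\|A-I\|\le\max_i\|A_i-I\|+2q\rho$;
2. the direct and total effects within $V_i$ are those of $A_i$;
3. $A^\top P_UA=\sum_iQ_i^\top(A_i^\top P_{U\cap V_i}A_i)Q_i$ for all $U$, where the $Q_i$ depend only on $\Theta$ and the blocks.

*Proof.* The covariance of the first $i$ blocks is a principal submatrix of $\Theta^{-1}$, so its inverse is within $\rho$ of $I$. Write the last block row of this inverse as $[J_i\ \ S_i]$. Then $\|J_i\|\le\rho$ and $\|S_i-I\|\le\rho$. If $L$ is the union of the later blocks, then
$$
\Theta_{V_iV_i}-S_i=\Theta_{V_iL}(\Theta_{LL})^{-1}\Theta_{LV_i},
$$
which has norm at most $\rho^2/(1-\rho)\le2\rho^2$.

Set $Q_i=[S_i^{-1}J_i\ \ I\ \ 0]$, and let the $i$th block row of $A$ be $A_iQ_i$. The conditional density of block $i$ is proportional to $\exp(-\|A_iQ_ix\|^2/2)$. The chain rule then gives $A^\top A=\Theta$.

The matrix $A$ is block triangular with diagonal blocks $A_i$. It is therefore a model and satisfies claim 2. Claim 3 follows from its definition. The off-diagonal part of block row $i$ is $A_i^{-\top}J_i$, of norm at most $\rho/\sqrt{1-\rho}\le2\rho$. Summing over block rows gives claim 1. $\square$

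We next use the paving theorem [11, Theorem 6.1] with parameter $1/40$. It says that, for $q=240^4$, every symmetric matrix $E$ with zero diagonal has a partition of its indices into at most $q$ sets satisfying $\|E_{V_iV_i}\|\le\|E\|/40$. The following recursion adapts the argument of Oswald and Zhou [13] from triangular truncations to Cholesky factors.

**Lemma S4.** Let $c_0=2+4\cdot240^4$. If $\Theta$ is symmetric and $\|\Theta-I\|\le\rho\le1/20$, then some model $A$ satisfies $A^\top A=\Theta$ and $\|A-I\|\le c_0\rho$.

*Proof.* We use induction on the dimension. Write $\Theta=D+E$, where $D$ is the diagonal part. Then $\|D-I\|\le\rho$ and $\|E\|\le2\rho$. If $E=0$, take $A=D^{1/2}$.

Otherwise, pave $E$. Every block is a proper subset of the nodes, because $\|E\|/40<\|E\|$. With $D_i=D_{V_iV_i}$, Lemma S3 gives
$$
\|D_i^{-1/2}S_iD_i^{-1/2}-I\|\le\frac{\rho/20+2\rho^2}{1-\rho}\le\frac\rho4.
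$$
By induction, $D_i^{-1/2}S_iD_i^{-1/2}$ is the precision matrix of a model $\widetilde A_i$ within $c_0\rho/4$ of $I$. Then $A_i=\widetilde A_iD_i^{1/2}$ has precision $S_i$ and satisfies $\|A_i-I\|\le c_0\rho/2+\rho$. Lemma S3 yields a model with $\|A-I\|\le c_0\rho/2+\rho+2q\rho=c_0\rho$. $\square$

### S3.4. Moving a precision matrix by conditioning

**Lemma S5.** Let $0<\rho\le1/5000$, let $\Theta'$ be symmetric of size $m$ with $\|\Theta'-I\|\le\rho^8$, and let $R\ge m$ be a power of two. There is a precision matrix $\Theta$ on $6R^2$ nodes with $\|\Theta-I\|\le\rho$, and an arrangement of $R^2$ of these nodes in an $R\times R$ grid, with the following property. For every ordered tuple $W$ of $m$ grid nodes in distinct columns, there is a set $V_1$ disjoint from $W$ such that the precision of $X_W$ given $X_{V_1}$ is $\Theta'$.

*Proof.* We attach a template to the grid through two layers of switches. Conditioning sets the switches, which route the template to $W$ as in a two-round Feistel network.

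**(a) The template.** Let $\mathbb G$ be the vector space over $\mathbb F_2$ with $R$ elements. Index the grid by $\mathbb G^2$, with the second coordinate giving the column. Choose distinct $o_1,\dots,o_m\in\mathbb G$. Let the $R^2\times R^2$ matrix $E$ equal $\Theta'-I$ on the indices $(o_l,0)$ and zero elsewhere.

Put $s=\rho/3$. For $|\lambda|\le s$, define
$$
\phi(\lambda)=\cfrac{s^2}{1-\cfrac{s^2}{1-s^2/(1+\lambda)}},\qquad\psi(\lambda)=\phi(0)-\phi(\lambda).
$$
Then $0\le\phi(0)\le s$, and
$$
\psi'(\lambda)=\frac{s^6}{\big((1+\lambda)(1-s^2)-s^2\big)^2}\ge\frac{s^6}2.
$$
The range of $\psi$ therefore contains $[-s^7/2,s^7/2]$. Since $\|E\|\le\rho^8\le\rho^7/4374=s^7/2$, the symmetric matrix $F=\psi^{-1}(E)$ is well defined and has norm at most $s$.

**(b) The precision matrix.** Let $H_{\alpha\beta}=R^{-1/2}(-1)^{\alpha\cdot\beta}$ for $\alpha,\beta\in\mathbb G$. Put $H_1=H\otimes I$ and $H_2=I\otimes H$. These matrices are symmetric and orthogonal.

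Take six vectors of variables $y,u^+,u^-,v^+,v^-,x$, each indexed by $\mathbb G^2$. The vector $x$ is the grid. Define $\Theta$ by the quadratic form
$$
\begin{aligned}
&y^\top(I+F)y+\|u^+\|^2+\|u^-\|^2+\|v^+\|^2+\|v^-\|^2+(1+\phi(0))\|x\|^2\\
&\quad+2s\big[(u^++u^-)^\top H_2y+(v^++v^-)^\top H_1H_2(u^+-u^-)+x^\top H_1(v^+-v^-)\big].
\end{aligned}
$$
On a unit vector, the first line differs from $1$ by at most $s$. The second line has absolute value at most $2s$, by $2|z^\top z'|\le\|z\|^2+\|z'\|^2$ and the parallelogram identity. Thus $\|\Theta-I\|\le3s=\rho$.

**(c) The routing.** Write $W=((\alpha_l,\beta_l))_{l\le m}$. The $o_l$ are distinct and so are the $\beta_l$. Hence there are functions $f,f':\mathbb G\to\mathbb G$ with $f(o_l)=\beta_l$ and $f'(\beta_l)=o_l+\alpha_l$. Let $D$ and $D'$ be diagonal, with entries $(-1)^{f(\alpha)\cdot\beta}$ and $(-1)^{\alpha\cdot f'(\beta)}$ at index $(\alpha,\beta)$. From the definition of $H$,
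$$
H_2DH_2\,e_{(\alpha,\beta)}=e_{(\alpha,\beta+f(\alpha))},\qquad
H_1D'H_1\,e_{(\alpha,\beta)}=e_{(\alpha+f'(\beta),\beta)}.
$$
So $O=H_1D'H_1H_2DH_2$ is a permutation matrix that sends $e_{(o_l,0)}$ to $e_{(\alpha_l,\beta_l)}$.

**(d) The conditioning set.** For each index $i$, keep $u_i^+$ if $D_{ii}=1$, and keep $u_i^-$ otherwise. Condition on the other member of the pair. Treat $v^\pm$ in the same way using $D'$. A Gaussian conditional precision does not depend on the conditioning values, so set these values to zero.

If $u,v$ denote the kept variables, then $u^++u^-=u$ and $u^+-u^-=Du$, and similarly for $v$ with $D'$. Make the orthogonal substitutions
$$
u=H_2\widetilde u,\qquad v=H_1H_2DH_2\widetilde v,\qquad x=O\widetilde x.
$$
The quadratic form becomes
$$
y^\top(I+F)y+\|\widetilde u\|^2+\|\widetilde v\|^2+(1+\phi(0))\|\widetilde x\|^2
+2s\big(\widetilde u^\top y+\widetilde v^\top\widetilde u+\widetilde x^\top\widetilde v\big).
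$$
Integrate out $y,\widetilde u,\widetilde v$ in that order. The three Schur complements leave precision $(1+\phi(0))I-\phi(F)=I+E$ for $\widetilde x$, and hence $I+OEO^\top$ for $x$. Finally, condition on the grid nodes outside $W$ as well. This takes the principal submatrix on $W$, which is $\Theta'$. $\square$

### S3.5. Proof of Theorem 3

Put $c_1=c_0+6$ and $\rho_0=1/(6c_1)$, so that $\rho_0<1/5000$. Fix $b$, and define $m_0=2$ and $m_d=24\cdot4^bm_{d-1}^2$. We prove the following by induction on $d$.

*For every $0<\rho\le\rho_0$, there is a $(d,b,\rho^{8^d})$-hard family on at most $m_d$ nodes, with $\|\Theta-I\|\le\rho$ and with $\|A-I\|\le c_1\rho$ for every member.*

For $d=0$, take
$$
A=\begin{pmatrix}\sqrt{1-\rho^2}&0\\-\rho&1\end{pmatrix}
$$
and the model obtained by exchanging its two nodes. They have the same precision matrix, which is within $\rho$ of $I$. Both are within $2\rho$ of $I$. Their direct effects differ by $\rho$ in one entry, as do their total effects.

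For $d\ge1$, let $\mathcal F'$ be the family for $d-1$ and $\rho^8$, on $m$ nodes with precision $\Theta'$. Let $R$ be the least power of two that is at least $2^bm$, and obtain $\Theta$ from Lemma S5. It has $6R^2\le24\cdot4^bm^2\le m_d$ nodes.

For each tuple $W$ allowed in Lemma S5, fix the ordered blocks $(V_1,W,V_3)$, where $V_3$ contains the remaining nodes. The conditional precision of the middle block is $\Theta'$. Use Lemma S4 to fix models for the conditional precisions of the first and last blocks. For each $A'\in\mathcal F'$, let $A(W,A')$ be the model given by Lemma S3 with middle block $A'$. Since $c_1\rho^8\le c_0\rho$,
$$
\|A(W,A')-I\|\le c_0\rho+6\rho=c_1\rho.
$$
Let $\mathcal F$ consist of all these models.

Consider a deterministic procedure with $d$ batches. Its first batch is the same on all of $\mathcal F$ and splits the grid into at most $2^b$ cells. Some cell contains at least $R^2/2^b\ge Rm$ grid nodes, so it meets at least $m$ columns. Choose $W$ inside this cell.

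Every experiment $U$ in the first batch has $U\cap W\in\{\emptyset,W\}$. By claim 3 of Lemma S3, its answer on $A(W,A')$ does not depend on $A'$. By the same claim, the answer to any later experiment $U$ is a fixed function of the answer of $A'$ to $U\cap W$. The remaining batches therefore define a procedure with $d-1$ batches for $\mathcal F'$.

By induction, two members of $\mathcal F'$ give this procedure identical answers and have effects differing by at least $(\rho^8)^{8^{d-1}}=\rho^{8^d}$. The corresponding members of $\mathcal F$ give identical answers to all $d$ batches. By claim 2, their effects differ by the same amount. This completes the induction.

Now take $\rho=\rho_0$. Every principal submatrix of every member has singular values in $[5/6,7/6]$. Multiplying all members by $6/7$ preserves $B$, $\Gamma$ and hardness, and moves these singular values into $[5/7,1]$. Since $(5/7)^2\ge1/2$, Assumption 1 holds for every $\kappa\ge2$. Lemma S2 proves part 1.

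For part 2, the recursion gives $m_d\le(48\cdot4^b)^{2^d}\le2^{(2b+6)2^d}$. If $b\le2^{-d-1}\log_2p-3$, then $m_d\le p$. The hard family, padded with isolated nodes, then defeats every deterministic procedure. $\square$

## S4. Proof of Theorem 4

Let $r=\lceil2M/\epsilon\rceil$. Start with symmetric weights $w_{jk}=0$, and repeat the following round $r$ times.

1. Partition $V$ into $r$ possibly empty classes so as to minimize the total weight within classes.
2. Run experiment $U$ for each nonempty class $U$.
3. For each class $U$ and each $j\in U$ with $\sum_{k\in U\setminus\{j\}}\|\log\pi_U\|_{jk}\le\epsilon$, *accept* $j$ and set $\widehat f_j(x)=\pi_U(x_j\mid x_{-j})$.
4. For distinct $j,k$ in a class $U$, replace $w_{jk}$ by $\max\{w_{jk},\|\log\pi_U\|_{jk}\}$.

This uses at most $r^2$ experiments.

**(a) Every node is accepted at least once.** The triangle inequality gives $\|\log\pi_U\|_{jk}\le\sum_i\|\log f_i\|_{jk}$ for every $U$. Hence $\sum_kw_{jk}\le M$ at all times. In step 1, the weight from $j$ to its own class is at most $M/r\le\epsilon/2$. Otherwise, moving $j$ to the class to which it has least weight would improve the partition. If $j$ is not accepted in a round, step 4 therefore raises $\sum_kw_{jk}$ by more than $\epsilon/2$. This cannot happen in all $r$ rounds.

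**(b) Every accepted estimate is accurate.** Suppose $j$ is accepted in experiment $U$. Changing one coordinate $k\in U\setminus\{j\}$ changes the conditional log-odds between any two values of $X_j$ by at most $\|\log\pi_U\|_{jk}$. Changing all these coordinates thus changes each log-odds by at most $\epsilon$. The reciprocal of a probability is a sum of odds, so
$$
e^{-\epsilon}\le\frac{\pi_U(x_j\mid x'_{-j})}{\pi_U(x_j\mid x_{-j})}\le e^\epsilon
$$
whenever $x'$ and $x$ agree outside $U$.

Under experiment $U$, the targets have no parents and so are non-descendants of $j$. The local Markov property gives
$$
f_j(x)=\pi_U\big(x_j\mid x_{\mathrm{pa}(j)\cup(V\setminus U)}\big).
$$
The right side is an average of terms $\pi_U(x_j\mid x'_{-j})$ in which $x'$ agrees with $x$ outside $U$. It therefore lies between $e^{-\epsilon}\widehat f_j(x)$ and $e^\epsilon\widehat f_j(x)$. $\square$
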